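# Bias and Hardness of Causal Effects when Acyclicity is Relaxed

Claude

*Autonomous unpublished manuscript*

## Abstract

When the noise variances of a linear structural causal model are known, causal effects can be inferred without specifying control variables. Hult and Zachariah do so by targeting the effect in the best least-squares fit whose trace-exponential acyclicity violation is at most $\epsilon$. We determine the limits of this target under correct specification. For $\epsilon\le1/5$ and a sufficiently large number $d$ of variables, its worst-case standardized bias over unrestricted edge weights, capped at one, equals $\min\{1,((d+1)!\,\epsilon)^{1/8}\}$ up to universal constants. A rescaled constraint makes a polynomially small tolerance sufficient. For the original constraint and every fixed rational $\epsilon\in(0,1/5]$, we also prove that the target is NP-hard to approximate within any additive constant, although the problem with $\epsilon=0$ is solvable in polynomial time.

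## 1 Introduction

An analyst who wants the effect of an exposure $x$ on an outcome $y$ rarely knows which other variables to control for. In a linear structural causal model (SCM) with known noise variances, the data can make this choice. Least squares over directed acyclic graphs (DAGs) identifies the model (Loh and Bühlmann, 2014), and with it the average causal effect $\gamma$.

The set of DAGs is too irregular for standard asymptotics. Hult and Zachariah (2021) therefore fit over all matrices that violate acyclicity by at most $\epsilon>0$, and construct a confidence interval for the effect $\gamma_\circ$ in the best-fitting matrix. They study the gap between $\gamma_\circ$ and $\gamma$ numerically and leave two directions open: analysing the fit at positive tolerance, and finding better algorithms for it. We establish a limit in each direction.

**Example: Weak colliders.** Let $x$ and $y$ be independent, so that $\gamma=0$. Give them about $R^2$ common children, attached by edges of size about $1/R$. A fit can keep these edges and also regress $x$ and $y$ on the children. The acyclicity function adds up *squared* cycle weights, so it charges only about $R^2\cdot R^{-4}$ for this. The fit thus controls for the colliders almost for free. We show that this mechanism can make $|\gamma_\circ|$ arbitrarily large, and can make its value encode a maximum cut.

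**Contribution and related work.** Theorem 3 gives the worst-case bias jointly in $d$ and $\epsilon$, for large $d$ and $\epsilon\le1/5$. In this range the bias vanishes exactly when $(d+1)!\,\epsilon\to0$. Theorem 6 shows that, at any fixed rational tolerance in $(0,1/5]$, approximating $\gamma_\circ$ is NP-hard even when the true model is given.

The acyclicity function is due to Zheng et al. (2018). Wei et al. (2020), Ng et al. (2022) and Wu et al. (2026) analyse its degeneracy near DAGs. Closest to Theorem 3 are Bello et al. (2022), who observe that it discounts long cycles factorially, and Nazaret et al. (2024), who show that such functions nearly vanish on long cycles. Those results describe which matrices the constraint admits. They do not determine which matrix least squares selects, or the error in its causal effects. The tendency of least squares to create cycles, and the role of the log-determinant in this, appear in Ng et al. (2020).

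Score-based DAG learning is NP-hard for general inputs (Chickering, 1996). For a correctly specified model with known noise variances, however, the exact problem is solved in polynomial time by comparing conditional variances (Ghoshal and Honorio, 2018; Chen et al., 2019). The hardness in Theorem 6 is thus caused by the relaxation.

Strieder et al. (2021), Strieder and Drton (2023) and Zhao (2026) study the sampling uncertainty that comes from an unknown graph. We borrow from this literature the observation that reversing a weak edge barely changes an equal-variance distribution. Our results concern the population target, so they apply to any interval built for it.

## 2 Problem Formulation

### 2.1 Model Class for the Data-Generating Process

The vector $v\in\mathbb R^d$ contains $x$ and $y$ and satisfies
$$v=W^\top v+e,$$
where $W$ is the weighted adjacency matrix of a DAG. The noise $e$ has mean zero and known covariance $\Sigma=\operatorname{diag}(\sigma_i^2)\succ0$. The $\epsilon$-almost DAG matrices are
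$$\mathcal W_\epsilon=\{V:\operatorname{diag}V=0,\ h(V)\le\epsilon\},\qquad h(V)=\operatorname{tr}\exp(V\circ V)-d.$$
We use the same notation for matrices of other sizes. The function $h$ is nondecreasing in each $|V_{ij}|$ and invariant under conjugation by diagonal matrices.

Lemmas 1 and 7 also hold for any function of the form
$$h(V)=\sum_{k\ge2}\frac{a_k}{k}\operatorname{tr}(V\circ V)^k,\qquad a_k\ge0,\quad a_2,\dots,a_d>0.$$
They depend on it only through $N_d=\sum_{k=2}^d\binom dk/a_k$. For the trace exponential, $a_k=1/(k-1)!$. Since $d/(d-j)\le j+1$, we then have
$$N_d=(d-1)!\sum_{j=0}^{d-2}\frac{d}{(d-j)\,j!}\le6\,(d-1)!.\tag{1}$$

### 2.2 Target Quantity

The effect $\gamma_{ij}(V)$ of variable $i$ on variable $j$ is the entry $u_j$ of the solution to
$$u_i=1,\qquad[(I-V)^\top u]_l=0\quad\text{for all }l\ne i.\tag{2}$$
If both this system and $I-V$ are nonsingular, then $\gamma_{ij}(V)=[(I-V)^{-1}]_{ij}/[(I-V)^{-1}]_{ii}$. The target of Hult and Zachariah is
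$$\boxed{\gamma_\circ=\gamma_{xy}(W_\circ),\qquad W_\circ\in\operatorname*{arg\,min}_{V\in\mathcal W_\epsilon}F(V),\qquad F(V)=\mathbb E\|\Sigma^{-1/2}(I-V^\top)v\|^2.}$$
Minimizers exist because $F$ is coercive. We do not assume uniqueness: our upper and lower bounds hold for every global minimizer.

The fit does not depend on which pair is of interest, so we measure its error by
$$\operatorname{err}(V)=\max_{i\ne j}\ \frac{\sigma_i}{\operatorname{sd}(v_j)}\,|\gamma_{ij}(V)-\gamma_{ij}(W)|,$$
with $\operatorname{err}(V)=\infty$ if an effect is undefined. Always reporting zero gives error at most one. We therefore define the worst-case bias as
$$\mathcal B(d,\epsilon)=\min\Big\{1,\ \sup_{W,\,W_\circ}\operatorname{err}(W_\circ)\Big\}.$$

Rescaling the variables preserves $h$, $F$ and $\operatorname{err}$, so from now on $\Sigma=I$. Write $T=(I-W)^{-1}$ and $C=\operatorname{Cov}(v)=T^\top T$. Then
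$$F(V)=\|T(I-V)\|_F^2,\qquad F(W)=d,\qquad\gamma_{ij}(W)=T_{ij}.$$

If the variables form mutually uncorrelated groups, a minimizer has no edges between groups. Deleting such edges would lower $F$ without raising $h$. In particular, our examples can be padded with isolated variables.

## 3 Results

We first determine the bias (Theorem 3) and then prove hardness (Theorem 6). The bias analysis uses a general bound on cycle weights, presented afterwards as Lemma 7. Two explicit constructions are verified in the supplementary material.

The weight of a simple directed cycle is the product of its edge weights. Let $\tau(V)$ be the sum of the absolute weights of all such cycles. Let $\tau^*(V)$ be the same sum, keeping only one heaviest cycle on each vertex set.

### 3.1 Derivation of the Worst-Case Bias

For a nonsingular $m\times m$ matrix $Q$ with singular values $s_i$, the inequality $\log s\le s-1$ gives
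$$\|Q\|_F^2-m-2\log|\det Q|\ \ge\ \sum_i(s_i-1)^2\ \ge\ 0.\tag{3}$$

**Lemma 1.** *Suppose $X=d^2N_d\,\epsilon\le2^{-32}$. Every $V\in\mathcal W_\epsilon$ with $F(V)\le d$ satisfies $\operatorname{err}(V)\le4X^{1/8}$.*

*Proof.* Put $\Lambda=3\sqrt{N_d\epsilon}$ and $\delta=(d\Lambda)^{1/4}=3^{1/4}X^{1/8}$. Then $\delta<0.1$ and $2\Lambda\le\delta^4$. By Lemma 7, every principal minor of $I-V$ lies in $[e^{-\Lambda},e^{\Lambda}]$.

Order the variables so that $T$ is unit upper triangular, and let $Q=T(I-V)$. By (3), $Q$ is within $\sqrt{2\Lambda}$ of an orthogonal matrix in Frobenius norm. Its singular values are therefore at least $0.99$.

For a final segment $S=\{l,\dots,d\}$ we have $Q_{SS}=T_{SS}(I-V)_{SS}$. Hence $\det Q_{SS}\in[e^{-\Lambda},e^\Lambda]$, and (3) gives $\|Q_{SS}\|_F^2\ge|S|-2\Lambda$. The rows of $Q$ indexed by $S$ have Frobenius norm at most $\sqrt{|S|}+\sqrt{2\Lambda}$, and so do the columns. Subtracting,
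$$\max\{\|Q_{SS^c}\|_F^2,\ \|Q_{S^cS}\|_F^2\}\le2\sqrt{2d\Lambda}+4\Lambda\le3\delta^2.\tag{4}$$
In particular, the singular values of $Q_{SS}$ are at least $0.8$.

Fix $i$ and take $S=\{i+1,\dots,d\}$. The Schur complement $Q_{ii}-Q_{iS}Q_{SS}^{-1}Q_{Si}$ is a ratio of two of the determinants above, so
$$|Q_{ii}-1|\le e^{2\Lambda}-1+3\delta^2/0.8\le4\delta^2.$$
Apply (4) to $S$ and to $S\cup\{i\}$. Row $i$ of $I-Q$ then has norm at most $(6\delta^2+16\delta^4)^{1/2}\le2.5\delta$. So row $i$ of $Q^{-1}-I=(I-Q)Q^{-1}$ has norm at most $2.6\delta$.

Let $T'=(I-V)^{-1}=Q^{-1}T$. Column $j$ of $T$ has norm $\operatorname{sd}(v_j)$, so $|T'_{ij}-T_{ij}|\le2.6\delta\operatorname{sd}(v_j)$. Finally, $T'_{ii}$ is a ratio of principal minors of $I-V$, so $|1/T'_{ii}-1|\le2\delta^4$. Thus $\operatorname{err}(V)\le3\delta\le4X^{1/8}$. ∎

The lower bound uses a model in which a wrong ordering fits almost as well as the true one. The wrong ordering also admits a profitable cycle through all the variables.

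**Lemma 2.** *There are universal constants $k_0$ and $c>0$ with the following property. If $k\ge k_0$ and $0<k!\,\epsilon\le10^{-5}$, then in some model on $k$ variables every minimizer satisfies*
$$\operatorname{err}(W_\circ)\ge c\min\{1,((k+1)!\,\epsilon)^{1/8}\}.$$

*Proof.* Set
$$\theta=\sqrt{\frac{(k-1)!\,\epsilon}{2}},\quad r=\min\Big\{\Big\lfloor\frac{k-3}2\Big\rfloor,\Big\lfloor\frac1{128\,\theta}\Big\rfloor\Big\},\quad b=\Big(\frac{r\theta}2\Big)^{1/4},\quad\beta=\frac b{\sqrt{1+b^2}}.$$
Limits below are taken as $k\to\infty$, uniformly in the permitted $\epsilon$. We have $\theta\to0$, $r\to\infty$ and $b\le1/4$.

Lemma 8 supplies a model with $\min_{\mathcal W_\epsilon}F\le k-\theta$. It has variables $s,x,y$ with standard deviations below $4$ and true effects
$$\gamma_{sx}=3\beta,\qquad\gamma_{xy}=\beta,\qquad\gamma_{sy}=3.\tag{5}$$
Let $V$ be any minimizer. We show that it cannot reproduce all three effects.

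*Step 1: minors.* By (1), $k^2N_{k-1}\epsilon\le12\,k!\,\epsilon$. Lemma 7 shows that every principal submatrix of $V$ of order $k-1$ has $\tau\le2\sqrt{N_{k-1}\epsilon}$. This bound is at most $1/(20k)$ and is also $O(\theta/\sqrt k)$. All proper principal minors of $I-V$ are therefore $1+o(\theta)$.

We claim that $\tau(V)\le4\sqrt{N_k\epsilon}\le14\theta$. If $\tau(V)\le1/(5k)$, this follows from Lemma 7. Otherwise, multiply one column of $V$ by the factor $\rho\in(0,1)$ that reduces $\tau$ to $1/(5k)$. The new matrix has $\tau^*\le1/(20k)+\rho\sqrt{N_k\epsilon}$. Lemma 7(ii) then gives $1/(5k)\le4\rho\sqrt{N_k\epsilon}$. Since $\rho\,\tau(V)\le1/(5k)$, the claim follows.

Lemma 7(i) and (3) now give
$$1-14\theta\le\det(I-V)\le e^{-\theta/2}.$$

*Step 2: reduction to three variables.* Take the Schur complement of $I-V$ on $\{s,x,y\}$ and divide each column by its diagonal entry. Call the result $I-U$. These operations eliminate and rescale equations in (2), so they preserve the effects among $s,x,y$.

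By Step 1, $U_{ij}U_{ji}=o(\theta)$ for every pair, and $\det(I-U)=(1+o(\theta))\det(I-V)$. The weights of the two 3-cycles of $U$ thus have sum in $[\theta/3,15\theta]$ and product $o(\theta^3)$. One of these cycles, say $i\to j\to l\to i$, has weight $\pi\in[\theta/4,16\theta]$. Solving (2) gives
$$\gamma_{ij}(V)=\frac{U_{ij}+U_{il}U_{lj}}{1-U_{jl}U_{lj}},\qquad\gamma_{il}(V)=\frac{U_{ij}U_{jl}+U_{il}}{1-U_{jl}U_{lj}}.$$
The second term of each numerator is negligible, because
$$\frac{U_{il}U_{lj}}{U_{ij}}=\frac{(U_{il}U_{li})(U_{lj}U_{jl})}{\pi}=o(1),\qquad\frac{U_{il}}{U_{ij}U_{jl}}=\frac{U_{il}U_{li}}{\pi}=o(1).$$
The same holds after rotating $(i,j,l)$. Every effect among $s,x,y$ is therefore $1+o(1)$ times the product of edge weights along the corresponding arc of this cycle.

*Step 3: comparison with the truth.* Consider the ratio $\gamma_{sx}(V)\gamma_{xy}(V)/\gamma_{sy}(V)$.

- If the cycle is $s\to x\to y\to s$, the ratio is $1+o(1)$.
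- If the cycle is $s\to y\to x\to s$, the ratio is $(1+o(1))\pi=O(b^4/r)=o(\beta^2)$.

If all three effects in (5) had relative error at most $1/2$, the ratio would lie in $[\beta^2/6,\,9\beta^2/2]$. Since $\beta\le1/4$, this is impossible for large $k$. Hence $\operatorname{err}(V)\ge\beta/8\ge b/9$. The lemma follows from $b^4\ge\min\{k\theta/6,\,1/512\}$ and $k\theta\ge\frac12\sqrt{(k+1)!\,\epsilon}$. ∎

We can now state the first main result.

**Theorem 3.** *There are universal constants $d_0$ and $c>0$ such that, for all $d\ge d_0$ and $0<\epsilon\le1/5$,*
$$\boxed{c\min\{1,((d+1)!\,\epsilon)^{1/8}\}\ \le\ \mathcal B(d,\epsilon)\ \le\ 21\min\{1,((d+1)!\,\epsilon)^{1/8}\}.}$$
*In particular, for tolerances $\epsilon_d\in(0,1/5]$, we have $\mathcal B(d,\epsilon_d)\to0$ if and only if $(d+1)!\,\epsilon_d\to0$.*

*Proof.* By (1), $X\le6(d+1)!\,\epsilon$. The bound $\mathcal B\le16X^{1/8}$ follows from Lemma 1 when $X\le2^{-32}$ and is trivial otherwise. This proves the upper bound.

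For the lower bound, first suppose $k_0!\,\epsilon\le10^{-5}$. Take the largest $k\le d$ with $k!\,\epsilon\le10^{-5}$. Either $k=d$ or $(k+1)!\,\epsilon>10^{-5}$. In both cases, Lemma 2 and padding give the claim.

It remains to treat $10^{-5}/k_0!<\epsilon\le1/5$. Apply Lemma 5 below with $a=110$ and $K_1$ empty. It gives one fixed model with $\operatorname{err}(W_\circ)\ge1$ throughout this range. Take $d_0$ to be at least $k_0$ and at least the size of that model. ∎

In every pair used for the lower bound, the outcome is not an ancestor of the exposure. A valid set of control variables therefore exists. An interval that shrinks to the target still eventually misses the true effect.

*Remark.* The factorial can be removed by changing the constraint. Replace $h(V)$ by $h(\sqrt{2d}\,V)$, which has the same zeros. Then $a_k=(2d)^k/(k-1)!$ and $N_d\le\sum_{k\ge2}2^{-k}/k<1$. Lemma 1 bounds the bias by $4(d^2\epsilon)^{1/8}$ whenever $d^2\epsilon\le2^{-32}$, so a tolerance $o(d^{-2})$ suffices.

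### 3.2 Hardness at a Fixed Tolerance

Weak colliders let a correctly specified model imitate least squares for an arbitrary covariance matrix. Let $K$ be a rational positive definite $n\times n$ matrix, and put
$$F_K(U)=\operatorname{tr}[(I-U)^\top K(I-U)],\qquad\kappa=1/\operatorname{tr}K.$$

Choose a rational matrix $B$ with $BB^\top=(\kappa K)^{-1}-I$, block diagonal if $K$ is. This takes polynomial time. Compute an $LDL^\top$ factorization, write each pivot $p/q$ as $pq/q^2$, and split $pq$ into powers of two. Each such power is a square or a sum of two equal squares.

For an integer $R$, let $\bar B=R^{-1}[B,\dots,B]$ contain $R^2$ copies of $B$, so that $\bar B\bar B^\top=BB^\top$. The *collider model* has $n$ independent unit-variance sources $w$ and children $z=\bar B^\top w+e_z$. For an $n\times n$ matrix $U$ with zero diagonal, define
$$\Phi(U)=\begin{pmatrix}U&\bar B\\ \kappa\bar B^\top K(I-U)&0\end{pmatrix}.$$

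**Lemma 4.** *In the collider model, every zero-diagonal $V$ with source block $U$ satisfies*
$$F(V)=d-n+\kappa F_K(U)+\|C^{1/2}(V-\Phi(U))\|_F^2.\tag{6}$$
*The Schur complement of $I-\Phi(U)$ on the sources is $\kappa K(I-U)$. With $B'=\kappa B^\top K(I-U)$,*
$$h(\Phi(U))=\operatorname{tr}\exp\begin{pmatrix}U\circ U&(B\circ B)(B'\circ B')/R\\ I/R&0\end{pmatrix}-2n.\tag{7}$$

*Proof.* The linear projection of $w$ on $z$ is $\kappa K\bar Bz$, with residual covariance $\kappa K$. Under $\Phi(U)$ the source residuals are $(I-U)^\top(w-\kappa K\bar Bz)$, which are uncorrelated with $z$. Each child's residual is its own noise, which is uncorrelated with every other variable. Pythagoras' theorem gives (6).

The Schur complement is $(I-\kappa BB^\top K)(I-U)=\kappa K(I-U)$.

Finally, the traces of positive powers of $\left(\begin{smallmatrix}X&Y\\Z&0\end{smallmatrix}\right)$ depend only on $X$ and $YZ$. For $\Phi(U)\circ\Phi(U)$ we have $YZ=R^{-2}(B\circ B)(B'\circ B')$, which gives (7). ∎

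Next we make $\gamma_\circ$ reveal how much of the tolerance the other variables use. Let $x,y$ be the first two sources, and take
$$K=\operatorname{diag}(K_0,K_1),\qquad K_0=\begin{pmatrix}2a^2&a\\a&1\end{pmatrix},$$
with an integer $a\ge20$. For $0\le\eta\le1/5$ and $\omega\le1/2$, define
$$\vartheta(\eta)=\operatorname{arcosh}(1+\eta/2),\qquad g(\eta)=2\big(\tfrac12-\vartheta(\eta)\big)^2,\qquad\psi(\omega)=\frac{1-2\omega}{1-\omega}.$$
Then $\vartheta\le0.444$, $\psi\circ\vartheta\ge1/5$, and $g$ is convex and decreasing. Call $U_1\in\mathcal W_\epsilon$ *nearly optimal* if it minimizes $F_{K_1}(U_1)+g(\epsilon-h(U_1))$ over $\mathcal W_\epsilon$ to within $3/a$.

**Lemma 5.** *Let $0<\epsilon\le1/5$, and suppose every nearly optimal $U_1$ has $\|U_1\|_F\le1/2$. Let $R$ exceed a suitable fixed polynomial in $a,n,1/\epsilon,\|K\|,\|K^{-1}\|$. Then for every minimizer $W_\circ$ there is a nearly optimal $U_1$ with*
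$$\big|\gamma_\circ+a\,\psi\big(\vartheta(\epsilon-h(U_1))\big)\big|\le21.\tag{8}$$
*If $K_1$ is empty, this gives $\gamma_\circ\le21-a/5$, although $\gamma=0$.*

*Proof. Step 1: the source problem.* Let $U=\operatorname{diag}(U_0,U_1)$ minimize $F_K$ over $\mathcal W_\epsilon$ to within $1/a$. Write $U_{yx}=a\alpha$, $U_{xy}=\omega/a$ and $\vartheta=\vartheta(\epsilon-h(U_1))$. Since $h(U_0)=2\cosh(\alpha\omega)-2$, the constraint is $|\alpha\omega|\le\vartheta$. Up to an additive constant,
$$F_{K_0}(U_0)=a^2(\alpha-1)^2+2(\tfrac12-\omega)^2.$$
Comparison with $(\alpha,\omega)=(1,\vartheta)$ bounds this expression by $2(\frac12-\vartheta)^2+1/a\le1$. So $|\alpha-1|\le1/a$, and hence $|\omega|\le\vartheta+1/a<1/2$. Convexity gives
$$2(\tfrac12-\omega)^2\ge2(\tfrac12-\vartheta)^2+4(\tfrac12-\vartheta)(\vartheta-\omega),\qquad\tfrac15\le4(\tfrac12-\vartheta)\le2.$$
It follows that $|\omega-\vartheta|\le5/a$ and that $U_1$ is nearly optimal.

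*Step 2: transfer to the collider model.* Write $P$ for quantities bounded by a polynomial in the parameters listed in the lemma, independently of $R$. These include $\|C\|$, $\|C^{-1}\|$, $\|C-I\|_F$, and $\|\Phi(U)\|_F$ for $U$ as in Step 1.

Let $U^*$ minimize $F_K$ over $\mathcal W_\epsilon$. It is block diagonal. By Step 1, a diagonal conjugation of condition number $a^2$ gives $U^*\circ U^*$ norm at most $2$. Apply this conjugation to both halves of (7), and use $\|e^{X+E}-e^X\|\le\|E\|e^{\|X\|+\|E\|}$. For large $R$ this yields $h(\Phi(U^*))\le\epsilon+P/R$.

Since $h((1-\rho)V)\le(1-\rho)h(V)$ for $0\le\rho\le1$, the matrix $(1-\rho)\Phi(U^*)$ is feasible for some $\rho\le P/R$. This shrinkage changes
$$F(V)=\operatorname{tr}C-2\operatorname{tr}[(C-I)V]+\operatorname{tr}[V^\top CV]$$
by at most $P/R$.

The source block $U$ of $W_\circ$ is feasible and block diagonal. By (6),
$$0\le F_K(U)-F_K(U^*)\le P/R,\qquad\|W_\circ-\Phi(U)\|_F^2\le P/R.$$
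So Step 1 applies to $U$ when $R$ is large enough.

*Step 3: the effect.* Eliminate the children from system (2) for $\Phi(U)$, with $i=x$. By Lemma 4, the equation for $y$ becomes $a(1-2\omega)+(1-\omega)u_y=0$. Thus $\gamma_{xy}(\Phi(U))=-a\psi(\omega)$.

Up to transposition, the reduced system has matrix $\kappa\operatorname{diag}(1-\omega,\,K_1(I-U_1))$. Its inverse has norm at most $P$, and hence so does the inverse of the full system. Therefore $|\gamma_\circ+a\psi(\omega)|\le P/\sqrt R\le1$. Since $|\psi'|\le4$ and $|\omega-\vartheta|\le5/a$, we obtain (8). ∎

**Theorem 6.** *Fix a rational $\epsilon\in(0,1/5]$ and any $\Delta>0$. Given a rational DAG matrix $W$, with $\Sigma=I$, it is NP-hard to output a number within $\Delta$ of $\gamma_{xy}(W_\circ)$ for some minimizer $W_\circ$. This holds even when every edge runs from a source to a sink and $x,y$ are independent sources.*

*Proof.* Maximum cut is NP-hard on simple graphs (Garey et al., 1976). It remains so on triangle-free graphs, because subdividing every edge twice increases the optimum by exactly twice the number of edges.

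Given a triangle-free graph with maximum cut $\chi$, take $K_1$, $t$, $m$ and $a=t^{-7}$ from Lemma 9. With $t$ inverse polynomial in the size of the graph, every nearly optimal $U_1$ satisfies
$$\|U_1\|_F\le\tfrac12,\qquad\big|t^{-6}h(U_1)-m-\chi/2\big|\le\tfrac1{10}.$$
Build the collider model of Lemma 5. It has polynomial size.

The map $\eta\mapsto\psi(\vartheta(\epsilon-\eta))$ has slope at least one, since $\psi'\le-1$ on $[0,1/2]$ and $\vartheta'\ge1$. By (8), a number within $\Delta$ of $\gamma_\circ$ determines $h(U_1)$ to within $2(\Delta+21)t^7$. Take $t\le1/(20(\Delta+21))$. Numerically inverting the map and rounding then recovers the integer $\chi$. ∎

### 3.3 Cycle Weights under Acyclicity Constraints

The function $h$ controls squared cycle weights, whereas determinants depend on the weights themselves. Applying Cauchy–Schwarz over all cycles would lose a second factorial. The next lemma shows that one cycle per vertex set is enough.

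**Lemma 7.** *Let $V$ be a $d\times d$ matrix with zero diagonal, $d\ge2$, and let $\tau=\tau(V)$.*

*(i) If $\tau<1$, every principal minor of $I-V$ lies in $[1-\tau,\,(1-\tau)^{-1}]$.*

*(ii) If $d\tau\le1/5$, then $\tau\le2\tau^*(V)$.*

*(iii) Always $\tau^*(V)\le\sqrt{N_dh(V)}$. If $d^2N_dh(V)<1/100$, then $\tau\le2\sqrt{N_dh(V)}$.*

*Proof.* Let $P=|V|$ entrywise, and write $P(c)$ for the weight of a cycle $c$ in $P$.

(i) Put $D(S)=\det(I-P_{SS})$. For $i\in S$, the cycle expansion of the determinant gives
$$D(S)=D(S\setminus i)-\sum_{c\subseteq S,\ c\ni i}P(c)\,D(S\setminus c).$$
By induction, $1-\tau(P_{SS})\le D(S)\le1$. The same holds for $sP$ with $0\le s\le1$, so $P$ has spectral radius below one by Perron–Frobenius. Hence $\det(I-V_{SS})=\exp(-\sum_k\operatorname{tr}V_{SS}^k/k)$. The exponent has modulus at most $\sum_k\operatorname{tr}P_{SS}^k/k=-\log D(S)$, which proves (i).

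(ii) Eliminate the vertices in decreasing order. Starting from $P^{(d)}=P$, put $p_m=P^{(m)}_{mm}$ and
$$P^{(m-1)}_{ij}=P^{(m)}_{ij}+\frac{P^{(m)}_{im}P^{(m)}_{mj}}{1-p_m},\qquad i,j<m.$$
The pivots $1-p_m$ are ratios of principal minors of $I-P$, and their product is $\det(I-P)$. By (i), each $P^{(m)}$ is nonnegative and $\sum_mp_m\le\Lambda:=-\log(1-\tau)$.

Let $\mathcal C_m$ be the set of cycles on subsets of $[m]=\{1,\dots,m\}$, including loops of length one. Let $t_m$ be their total weight in $P^{(m)}$, so that $t_d=\tau$ and $t_0=0$. Apart from the loop at $m$, each member of $\mathcal C_m$ arises in exactly one way from some $\sigma\in\mathcal C_{m-1}$. It either equals $\sigma$ or is obtained by inserting $m$ into one edge $f$ of $\sigma$.

Let $w_\sigma$ and $w_{\sigma,f}$ be the weights of these cycles in $P^{(m)}$. Let $r_\sigma$ be the total weight of the closed walks obtained by inserting $m$ into exactly two edges of $\sigma$. Expanding products gives
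$$P^{(m-1)}(\sigma)\ge w_\sigma+\sum_fw_{\sigma,f}+r_\sigma,\qquad\sum_{f<f'}w_{\sigma,f}\,w_{\sigma,f'}=w_\sigma r_\sigma.\tag{9}$$
Thus $t_{m-1}\ge t_m-p_m+\sum_\sigma r_\sigma$. Summing these inequalities gives $t_m\le\Lambda$ for all $m$, and $\sum_{m,\sigma}r_\sigma\le\Lambda-\tau$.

For each $(m,\sigma)$, choose one *preferred* edge $f^*$ that maximizes $w_{\sigma,f}$. By (9),
$$\Big(\sum_{f\ne f^*}w_{\sigma,f}\Big)^2\le\Big(\sum_fw_{\sigma,f}\Big)^2-\sum_fw_{\sigma,f}^2=2w_\sigma r_\sigma.$$
Use Cauchy–Schwarz together with $\Lambda\le\tau/(1-\tau)$ and $\Lambda-\tau\le\tau^2/(2(1-\tau))$. This gives
$$\sum_{m,\sigma}\sum_{f\ne f^*}w_{\sigma,f}\le\sqrt{2d\Lambda(\Lambda-\tau)}\le\frac{\tau\sqrt{d\tau}}{1-\tau}\le\frac\tau2.\tag{10}$$

Every cycle of $P$ can be built from its smallest vertex by inserting the others in increasing order. Call the cycle *regular* if each insertion uses the preferred edge. A vertex set supports at most one regular cycle.

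By (9) and downward induction on $m$, the cycles of $P$ whose cyclic order restricted to $[m]$ is $\sigma'\in\mathcal C_m$ have total weight at most $P^{(m)}(\sigma')$. The irregular cycles therefore have total weight at most the left side of (10). Hence $\tau^*\ge\tau/2$.

(iii) We have $h(V)\ge\sum_ca_{|c|}P(c)^2$. Cauchy–Schwarz over vertex sets gives the first claim. If $d\tau\le1/5$, the second claim follows from (ii). Otherwise, scale $V$ down until $\tau=1/(5d)$. Then (ii) gives $1/(5d)\le2\sqrt{N_dh(V)}$, contrary to the hypothesis. ∎

## 4 Numerical Illustration

The table evaluates the governing quantities at the tolerance $\epsilon=10^{-7}$ used by Hult and Zachariah. It involves no simulation.

| $d$ | 4 | 10 | 15 | 20 |
|---|---|---|---|---|
| $(d+1)!\,\epsilon$, original constraint | $1.2\cdot10^{-5}$ | $4.0$ | $2.1\cdot10^{6}$ | $5.1\cdot10^{12}$ |
| $d^2\epsilon$, rescaled constraint | $1.6\cdot10^{-6}$ | $1.0\cdot10^{-5}$ | $2.3\cdot10^{-5}$ | $4.0\cdot10^{-5}$ |

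The first quantity passes one at $d=10$, the largest dimension in their experiments. We have not computed $c$ or $d_0$, so the table indicates scale and does not establish failure at these particular dimensions.

## 5 Conclusion

For the trace-exponential relaxation with tolerance at most $1/5$, the target tracks the causal effect uniformly over large linear models exactly when $\epsilon=o(1/(d+1)!)$. At a fixed rational tolerance in this range, the target can be arbitrarily far from the true effect and is NP-hard to approximate. Rescaling the argument of $h$ makes a polynomially small tolerance sufficient to control the bias.

These are worst-case statements. The model that attains the factorial threshold has large edge weights, although its exposure and outcome have bounded variance. The threshold for uniformly well-conditioned models remains open.

## 6 Supplementary Material

### 6.1 Lemmas and Proofs

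**Lemma 8.** *Let $1\le r\le(k-3)/2$ and $0<b\le1/4$. Put $\beta=b/\sqrt{1+b^2}$, $\theta=2b^4/r$ and $\epsilon=2\theta^2/(k-1)!$. There is a model on $k$ variables with $\min_{\mathcal W_\epsilon}F\le k-\theta$, in which three variables $s,x,y$ have standard deviations below $4$ and satisfy (5).*

*Proof.* Put $m=k-3-r\ge r$ and $\phi=b/(1+b^2)$. For $j\in\{m,r\}$, let $u_j=j^{-1/2}\mathbf 1\in\mathbb R^j$ and factor
$$G_j=I+b^2u_ju_j^\top=M_j^\top D_jM_j,$$
with $M_j$ unit lower triangular and $D_j$ diagonal. The entries of $D_j$ are pivots of $G_j\succeq I$, so they lie in $[1,1+b^2/j]$. Their product is $1+b^2$.

*The model.* Take independent standard normal noises $e_s,e_x,e_y\in\mathbb R$, $e_p\in\mathbb R^m$ and $e_q\in\mathbb R^r$. Define
$$\zeta=e_q,\qquad\bar x=b\,u_r^\top\zeta+e_x,\qquad\bar y=\beta\bar x+e_y,\qquad\xi=\phi\,u_m\bar y+M_m^{-1}e_p.$$
With $\lambda=3\beta\phi/\sqrt r$, $q_0=0$ and a large parameter $L$, the observed variables are
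$$s=e_s,\qquad x=\bar x+3\beta s,\qquad y=\bar y+3s,$$
$$q_j=Lq_{j-1}+\zeta_j+\lambda s\quad(1\le j\le r),\qquad p_j=\xi_1+\dots+\xi_j+\frac{3\sqrt m}{b}\,s\quad(1\le j\le m).$$
In the order $s,q,x,y,p$, each variable is its own noise plus a linear combination of earlier noises. This is therefore an acyclic model with $\Sigma=I$. It satisfies (5), and $s,x,y$ have variances at most $10+b^2$.

*A reversed fit.* Consider the DAG in the order $s,p,y,x,q$ with residuals $s$ and
$$f_{p_1}=p_1-\frac{3\sqrt m}{b}s,\qquad f_{p_j}=p_j-p_{j-1}\ \ (j\ge2),\qquad f_y=y-\frac b{\sqrt m}\,p_m,$$
$$f_x=x-\beta y,\qquad f_q=M_r\big[(q_j-Lq_{j-1})_{j\le r}-\phi\,u_rx\big].$$
The terms in $s$ cancel, leaving
$$f_p=\xi,\qquad f_y=\bar y-b\,u_m^\top\xi,\qquad f_x=\bar x-\beta\bar y,\qquad f_q=M_r(\zeta-\phi\,u_r\bar x).$$
Write $\|w\|_G^2=w^\top Gw$. Completing the square gives
$$\|\xi\|^2+(\bar y-b\,u_m^\top\xi)^2=\|\xi-\phi\,u_m\bar y\|_{G_m}^2+(1-\beta^2)\bar y^2,$$
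and likewise for $(\zeta,\bar x)$. Consequently the two expressions
$$\|f_p\|^2+f_y^2+f_x^2+f_q^\top D_rf_q\qquad\text{and}\qquad\|e_q\|^2+e_x^2+e_y^2+e_p^\top D_me_p$$
are both identically equal to
$$\|\xi-\phi\,u_m\bar y\|_{G_m}^2+\|\zeta-\phi\,u_r\bar x\|_{G_r}^2+\bar x^2+\bar y^2-2\beta\bar x\bar y.$$

Pad $D_r$ and $D_m$ with ones to size $k-1$, and let $\bar e$ collect the noises other than $e_s$. The identity says that $f=D_r^{-1/2}OD_m^{1/2}\bar e$ for an orthogonal matrix $O$. Since $D_r,D_m\succeq I$,
$$\mathbb E\|f\|^2=\operatorname{tr}(D_r^{-1}OD_mO^\top)\le\operatorname{tr}D_r^{-1}+\operatorname{tr}(D_m-I).$$
For $t\ge1$ we have $t^{-1}\le1-\log t+(t-1)^2/2$ and $t-1\le\log t+(t-1)^2/2$. The logarithms cancel because $\det D_r=\det D_m$. Thus
$$\mathbb E\|f\|^2\le k-1+\frac{b^4}{2r}+\frac{b^4}{2m}\le k-1+\frac\theta2.$$

*Closing the cycle.* Add the edge $q_r\to s$ with weight $\theta L^{1-r}/\lambda$, and call the resulting matrix $V_L$. As $L\to\infty$, $L^{1-r}q_r\to\zeta_1+\lambda s$ in mean square. Since $\lambda^2=4.5\,\theta/(1+b^2)^3\ge3\theta$ and $\theta<1/6$,
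$$\lim_{L\to\infty}F(V_L)\le k-1+\frac\theta2+(1-\theta)^2+\frac{\theta^2}{\lambda^2}<k-\theta.$$

To evaluate $h(V_L)$, rescale each $q_j$ by $L^{1-j}$, which does not change $h$. The edges $q_{j-1}\to q_j$ then tend to $1$. The other edges among the $q_j$, and the edges $x\to q_j$ with $j\ge2$, tend to $0$. The limit is the single cycle
$$s\to p_1\to\dots\to p_m\to y\to x\to q_1\to\dots\to q_r\to s,$$
whose weight is $\frac{3\sqrt m}{b}\cdot\frac b{\sqrt m}\cdot\beta\cdot\frac\phi{\sqrt r}\cdot\frac\theta\lambda=\theta$. Hence
$$\lim_{L\to\infty}h(V_L)=k\sum_{j\ge1}\frac{\theta^{2j}}{(jk)!}<\frac{2\theta^2}{(k-1)!}=\epsilon.$$
Any sufficiently large $L$ proves the lemma. ∎

For the last lemma, fix $\epsilon\in(0,1/5]$ and put $\mu=-g'(\epsilon)>0$. Let $G$ be a triangle-free graph with $m_0$ edges and maximum cut $\chi$. Add a hub adjacent to all its vertices. Let $S$ be the adjacency matrix of the resulting graph and $m$ its number of edges. For $t$ the reciprocal of an integer, put
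$$a=t^{-7},\qquad K_1=\nu(I-tS)^{-1},$$
where $\nu=\mu t^3(1+O(t))$ is rational with $O(\log(1/t))$ bits. The notation $\tilde O$ hides factors that are polynomial in the size of $G$ and may depend on $\epsilon$.

**Lemma 9.** *If $t$ is below a suitable inverse polynomial in the size of $G$, then every nearly optimal $U$ satisfies $\|U\|_F=\tilde O(t)$ and*
$$h(U)=t^6\big(m+\chi/2+\tilde O(t^{1/4})\big).$$

*Proof.* Put $E=U-tS$. Since $\operatorname{tr}E=0$, the loss $F_{K_1}(U)$ is a constant plus $\nu\operatorname{tr}[E^\top(I-tS)^{-1}E]$. A nearly optimal $U$ therefore minimizes
$$J(U)=\operatorname{tr}[E^\top(I-tS)^{-1}E]+\frac{g(\epsilon-h(U))-g(\epsilon)}{\nu}$$
to within $3/(a\nu)=O(t^4)$. For each edge $e=\{i,j\}$, let $p_e=U_{ij}U_{ji}/t^3$, and put
$$Y=\sum_{\text{edges }\{i,j\}}(t-U_{ij}-U_{ji})^2+\sum_{(i,j):\,S_{ij}=0}U_{ij}^2.$$
Expanding squares gives the exact identity
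$$\|E\|_F^2=mt^2+Y-2t^3\sum_ep_e.\tag{11}$$

*Expansion near an orientation.* Suppose that
$$U=tA+\tilde O(t^{3/2}),\qquad p_e=\tilde O(1)\ \text{ for all }e,\tag{12}$$
where $A$ is the adjacency matrix of an orientation of the graph with its hub. Let $\ell$ of its $m_0$ triangles be cyclic. Counting closed walks of lengths two and three gives
$$h(U)=t^6\Big(\sum_ep_e^2+\frac\ell2\Big)+Z+\tilde O(t^{13/2}),\tag{13}$$
where $Z\in[0,Y^2]$ comes from 2-cycles on non-edges.

Also $E=-tA^\top+\tilde O(t^{3/2})$. We have $\operatorname{tr}(ASA^\top)=2(m_0-\ell)$, because a triangle has one vertex pointing to both others if it is not cyclic, and none if it is. Expanding $(I-tS)^{-1}$ and $g$, and using (11) and (13), we obtain
$$J(U)=mt^2+Y+t^{-3}Z+t^3\Big(\sum_e(p_e-1)^2-m+2m_0-\frac{3\ell}2\Big)+\tilde O(t^{7/2}).\tag{14}$$

The directions of the hub edges define a cut of $G$. A triangle can be cyclic only if its edge in $G$ crosses this cut, and all crossing edges can be oriented to make their triangles cyclic. The largest possible $\ell$ is therefore $\chi$.

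Choose $A$ attaining $\chi$. The feasible matrix $U'=tA+t^2A^\top$ satisfies (12) with $p_e=1$, $Y=mt^4$ and $Z=0$.

*Every nearly optimal $U$ satisfies (12).* Comparison with $U'$ gives $J(U)\le mt^2+\tilde O(t^3)$. Both terms of $J$ are nonnegative, so $\|E\|_F=\tilde O(t)$. By convexity of $g$, the second term of $J$ is at least $\mu h(U)/\nu\ge\frac12t^3\sum_ep_e^2$. With (11), this yields
$$Y+t^3\sum_e\big(\tfrac12p_e^2-2p_e\big)\le\tilde O(t^3).$$
So $p_e=\tilde O(1)$ and $Y=\tilde O(t^3)$. On each edge, the two entries of $U$ have sum $t+\tilde O(t^{3/2})$ and product $\tilde O(t^3)$. One is thus $\tilde O(t^2)$ and the other $t+\tilde O(t^{3/2})$. Entries on non-edges are $\tilde O(t^{3/2})$. This is (12).

*Comparison.* Applying (14) to $U$ and to $U'$ gives
$$t^{-3}Y+t^{-6}Z+\sum_e(p_e-1)^2+\tfrac32(\chi-\ell)\le\tilde O(t^{1/2}).$$
Every term on the left is nonnegative. Hence $\ell=\chi$, $p_e=1+\tilde O(t^{1/4})$ and $Z=\tilde O(t^{13/2})$. Substituting in (13) completes the proof. ∎
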